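# SHORT PROOFS OF TWO CONVERGENCE THEOREMS FOR COMMON FIXED POINTS OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given of two theorems of Aleyner and Reich on finitely many nonexpansive mappings with a common fixed point. Under their conditions on the parameters, the cyclic Ishikawa process converges weakly in a uniformly convex space which satisfies Opial's condition or has a Fréchet differentiable norm. The cyclic Mann-Halpern process converges strongly in a uniformly smooth space, provided the cyclic products of the mappings have no additional fixed points. The first proof does not invoke Browder's demiclosedness principle or Bruck's inequality. The second does not use the convergence of the implicit path of these products.

**Key Words and Phrases:** Approximate fixed point sequence, cyclic iteration, nonexpansive retraction.

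**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Suppose that $T_1,\dots,T_m$ are nonexpansive self-mappings of a closed convex subset $C$ of a real Banach space $X$, and that the set $F$ of their common fixed points is not empty. Put $T_{n+m}=T_n$ for $n\ge1$. Aleyner and Reich [1] proved convergence theorems for two iterations which seek a point of $F$ by using these mappings in turn. Our purpose is to simplify the proofs of both theorems without weakening their statements.

The first iteration is
$$x_{n+1}=t_nT_n\big(s_nT_nx_n+(1-s_n)x_n\big)+(1-t_n)x_n. \tag{1}$$
For one mapping, its weak convergence in uniformly convex spaces was studied by Reich [19] when $s_n=0$, and by Tan and Xu [23] in general. The proof in [1] imports three results: Schu's lemma [21], Browder's demiclosedness principle [4], and an inequality of Bruck [7]. For a Fréchet differentiable norm, it then shows that $\|tx_n+(1-t)p-q\|$ and $\langle x_n,J(p-q)\rangle$ converge for all $p,q\in F$, where $J$ is the duality map. The variant of this method due to García Falset, Kaczor, Kuczumow and Reich [11] works with the first of these limits.

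The second iteration is
$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)T_nx_n\big). \tag{2}$$
It descends from the Hilbert space results of Halpern [13], Wittmann [24] and Bauschke [3]. Banach space versions are due to Shioji and Takahashi [22], Xu [25], Kim and Xu [14], and O'Hara, Pillay and Xu [17]. Chancelier [8] gave a unified treatment with shorter proofs. In uniformly smooth spaces these arguments, like that of [1], rest on Reich's theorem [20]: if $S$ is nonexpansive and has a fixed point, then the implicit path $z_t=tu+(1-t)Sz_t$ converges as $t\to0^+$.

The most economical complete argument of this kind known to us uses Morales's proof [16] of Reich's theorem, which is reproduced in [15, Section 3]. One finds a fixed point in an asymptotic center of the path, using the fixed point property of $X$. One then extracts a strongly convergent subsequence of the path and shows that all subsequential limits agree. Finally, one estimates $x_n$ against $z_t$ and passes to the limit in $n$ and $t$.

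We simplify these arguments as follows.

For (1), a single fact about two barely overlapping balls replaces the three imported results. In the Fréchet differentiable case, one first order test shows both that weak cluster points belong to $F$ and that they coincide. Neither of the two auxiliary limits is needed.

For (2), the whole analysis of the implicit path is removed. We take a nonexpansive retraction $R$ onto $\operatorname{Fix}(S)$ which preserves closed convex $S$-invariant sets. It comes from the same application of Zorn's lemma that proves the fixed point property. Our main observation is that the fixed point of the contraction $x\mapsto R(\lambda u+(1-\lambda)x)$ almost satisfies the required variational inequality against *every* approximate fixed point sequence of $S$. Because these points are exact fixed points of $S$, they can be tested against one another, and their convergence follows in one line.

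The closest precedent for this observation is Bruck's passage from nonexpansive to sunny nonexpansive retractions [6]. Other borrowed ideas are credited where they occur. Apart from the contraction principle, Zorn's lemma, Tychonoff's theorem and textbook facts about Banach spaces, everything we use is proved below, including the fixed point property.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $\rightharpoonup$ denotes weak convergence. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz. A sequence $\{y_k\}\subset C$ is an *approximate fixed point sequence* of $S$ if $y_k-Sy_k\to0$. *Opial's condition* requires that $\limsup_k\|a_k-q\|<\limsup_k\|a_k-p\|$ whenever $a_k\rightharpoonup q\ne p$.

Uniformly convex spaces and uniformly smooth spaces are reflexive. We use uniform convexity in its sequential form:
$$\limsup_k\|v_k\|\le r,\quad \limsup_k\|w_k\|\le r,\quad \liminf_k\|v_k+w_k\|\ge2r\quad\Longrightarrow\quad v_k-w_k\to0. \tag{3}$$

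In a smooth space, the duality map $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is odd, and $\langle v,Jv\rangle=\|v\|^2=\|Jv\|^2$. Convexity of $\|\cdot\|^2$ gives
$$\|v+h\|^2\le\|v\|^2+2\langle h,J(v+h)\rangle. \tag{4}$$
If the norm is Fréchet differentiable, then $\|v+h\|^2=\|v\|^2+2\langle h,Jv\rangle+o(\|h\|)$ for each fixed $v$. If $X$ is uniformly smooth, then $J$ is uniformly continuous in norm on bounded sets.

The first two propositions serve the weak convergence theorem. The first is the classical geometric fact underlying the results quoted above from [4, 7, 21].

**Proposition 2.1.** *Let $X$ be uniformly convex, let $\{a_k\}$ and $\{b_k\}$ be bounded, and let $\{t_k\}$ lie in a compact subset of $(0,1)$. If*
$$\|z_k-a_k\|\le t_k\|b_k-a_k\|+o(1),\qquad \|z_k-b_k\|\le(1-t_k)\|b_k-a_k\|+o(1),$$
*then $z_k-(1-t_k)a_k-t_kb_k\to0$.*

**Proof.** Arguing along subsequences, we may assume that $\|b_k-a_k\|\to r$. The vectors $v_k=(z_k-a_k)/t_k$ and $w_k=(b_k-z_k)/(1-t_k)$ have norms at most $r+o(1)$, and $t_kv_k+(1-t_k)w_k=b_k-a_k$. A norming functional of $b_k-a_k$ therefore takes the value $r+o(1)$ at both $v_k$ and $w_k$. By (3), $v_k-w_k\to0$. The vector in the conclusion equals $t_k(1-t_k)(v_k-w_k)$. □

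**Proposition 2.2.** *Let the norm of $X$ be Fréchet differentiable. If $a_k\rightharpoonup q$ and*
$$\liminf_k\|(1-t)p+ta_k-q\|\ge\|p-q\|\quad\text{for all }t\in(0,1),$$
*then $p=q$.*

**Proof.** Since $\{a_k\}$ is bounded, we have, uniformly in $k$,
$$\|p-q+t(a_k-p)\|^2=\|p-q\|^2+2t\langle a_k-p,J(p-q)\rangle+o(t).$$
Letting $k\to\infty$ gives $2t\|p-q\|^2\le o(t)$. □

The remaining propositions serve the strong convergence theorem. The next two are standard (see [25] and [6, 18], respectively), and we include their proofs for completeness.

**Proposition 2.3.** *Let $p_n,e_n\ge0$, $\beta_n\in[0,1]$, and $p_{n+1}\le(1-\beta_n)p_n+\beta_n\sigma_n+e_n$. If $\sum\beta_n=\infty$, $\limsup\sigma_n\le0$ and $\sum e_n<\infty$, then $p_n\to0$.*

**Proof.** Given $\delta>0$, choose $N$ so that $\sigma_n\le\delta$ for $n\ge N$ and $\sum_{n\ge N}e_n\le\delta$. By induction,
$$p_n\le\delta+p_N\prod_{k=N}^{n-1}(1-\beta_k)+\sum_{k=N}^{n-1}e_k\qquad(n\ge N).$$
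Hence $\limsup p_n\le2\delta$. □

A *retraction* of $C$ onto $F\subset C$ is a mapping $Q:C\to F$ fixing each point of $F$. It is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in C$, $t\ge0$ and $Qu+t(u-Qu)\in C$.

**Proposition 2.4.** *Let $X$ be smooth and $F\subset C$. For each $u\in C$, at most one $q\in F$ satisfies*
$$\langle u-q,J(f-q)\rangle\le0\quad\text{for all }f\in F. \tag{5}$$
*If a solution $q=Qu$ exists for every $u\in C$, then $Q$ is the unique sunny nonexpansive retraction of $C$ onto $F$.*

**Proof.** Let $q,q'$ be solutions for $u,u'$. Testing each against the other and adding, we get $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$. Thus solutions are unique and $Q$ is nonexpansive. It is a sunny retraction, because $q=u$ solves (5) when $u\in F$, and (5) persists when $u$ is replaced by $q+t(u-q)$ with $t\ge0$. If $P$ is any sunny nonexpansive retraction onto $F$, then $\|f-Pu\|^2\le\|f-Pu-t(u-Pu)\|^2$ for $f\in F$ and $t\in[0,1]$. Differentiating at $t=0$ shows that $Pu$ solves (5). □

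For the rest of this section, $X$ is uniformly smooth, $C$ has finite diameter $D$, and $S:C\to C$ is nonexpansive. Put
$$\omega(\lambda)=\sup\{\|Jv-Jv'\|:\ \|v\|,\|v'\|\le2D,\ \|v-v'\|\le2\lambda D\},$$
so that $\omega(\lambda)\to0$ as $\lambda\to0^+$.

Call $K\subset C$ *admissible* if it is nonempty, closed and convex, and $S(K)\subset K$. If $\{y_k\}$ is an approximate fixed point sequence of $S$ and $\{c_k\}$ is a bounded real sequence, then
$$\Big\{x\in C:\ \limsup_k\big(\|y_k-x\|^2-c_k\big)\le0\Big\}\quad\text{is admissible or empty.} \tag{6}$$
Indeed, the upper limit is a continuous convex function of $x$, and $\|y_k-Sx\|\le\|y_k-x\|+o(1)$.

The next proposition combines Bruck's construction of retractions [5], in a form which preserves invariant sets (cf. [9]), with Baillon's fixed point theorem [2]. We obtain both from one minimality argument. The constancy of $\varphi$ in the proof is a familiar property of minimal sets [12].

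**Proposition 2.5.** *Let $X$ be uniformly smooth, $C$ bounded, and $S:C\to C$ nonexpansive. There is a nonexpansive mapping $R:C\to\operatorname{Fix}(S)$ such that $R(K)\subset K$ for every admissible $K$.*

**Proof.** Consider the family of all nonexpansive $R:C\to C$ which map every admissible set into itself. It contains the identity, is convex, and is stable under $R\mapsto SR$. It is closed in $C^C$ for pointwise weak convergence, hence compact. By Zorn's lemma, it contains a minimal nonempty compact convex subfamily $\mathcal M$ stable under $R\mapsto SR$.

Fix $w\in C$. The set $K=\{Rw:R\in\mathcal M\}$ is admissible. It is also minimal: if $K'\subset K$ is admissible, then $\{R\in\mathcal M:Rw\in K'\}=\mathcal M$ by the minimality of $\mathcal M$. It suffices to show that $K$ is a singleton. Its point is then fixed by $S$, and since $w$ is arbitrary, any $R\in\mathcal M$ will do.

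The fixed points $z_k$ of the contractions $\frac1ky_0+(1-\frac1k)S$ of $K$, where $y_0\in K$, form an approximate fixed point sequence. Pass to a subsequence with $z_k\rightharpoonup z\in K$. By (6) and minimality, every nonempty sublevel set in $K$ of
$$\varphi(y)=\limsup_k\|z_k-y\|^2$$
equals $K$. So $\varphi$ has a constant value $\rho$ on $K$.

Let $y\in K$, $\lambda\in(0,1)$ and $h=\lambda(y-z)$. Adding two instances of (4), we obtain
$$\|z_k-y+h\|^2+\|z_k-y-h\|^2\le2\|z_k-y\|^2+2\lambda D\omega(\lambda).$$
Here $y-h\in K$ and $z_k-y-h\rightharpoonup(1+\lambda)(z-y)$. Consequently,
$$\rho+(1+\lambda)^2\|y-z\|^2\le2\rho+2\lambda D\omega(\lambda).$$
Take $y=z_j$ and note that $\limsup_j\|z_j-z\|^2=\varphi(z)=\rho$. This gives $\rho\le D\omega(\lambda)$, so $\rho=0$. Thus every point of $K$ is the limit of $\{z_k\}$, and $K$ is a singleton. □

We now reach the step which replaces the implicit path. Its conclusion is usually deduced from Reich's theorem, as in [1, 25].

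**Proposition 2.6.** *Let $X$ be uniformly smooth, $C$ bounded, $S:C\to C$ nonexpansive, and $u\in C$. There is $q\in\operatorname{Fix}(S)$ such that every approximate fixed point sequence $\{y_k\}$ of $S$ satisfies*
$$\limsup_k\langle u-q,J(y_k-q)\rangle\le0. \tag{7}$$

**Proof.** Take $R$ from Proposition 2.5. For $\lambda\in(0,1)$, the contraction principle gives $f_\lambda\in\operatorname{Fix}(S)$ with
$$f_\lambda=Rw_\lambda,\qquad w_\lambda=\lambda u+(1-\lambda)f_\lambda.$$
Let $\{y_k\}$ be any approximate fixed point sequence. The set (6) with $c_k=\|y_k-w_\lambda\|^2$ contains $w_\lambda$, so it also contains $Rw_\lambda=f_\lambda$. Together with (4), this yields
$$2\lambda\langle u-f_\lambda,J(y_k-w_\lambda)\rangle\le\|y_k-f_\lambda\|^2-\|y_k-w_\lambda\|^2\le o(1)\qquad(k\to\infty).$$
Since $\|w_\lambda-f_\lambda\|\le\lambda D$, it follows that
$$\limsup_k\langle u-f_\lambda,J(y_k-f_\lambda)\rangle\le D\omega(\lambda). \tag{8}$$
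Apply (8) to the constant sequence $y_k=f_\mu$, interchange $\lambda$ and $\mu$, and add:
$$\|f_\lambda-f_\mu\|^2\le D\omega(\lambda)+D\omega(\mu).$$
Hence $f_\lambda$ converges to some $q\in\operatorname{Fix}(S)$ as $\lambda\to0^+$. By the uniform continuity of $J$, (8) gives (7) in the limit. □

## 3. Convergence Theorems

We now prove Theorems 3.1 and 3.2 of [1]. In both, $T_1,\dots,T_m:C\to C$ are nonexpansive, $T_{n+m}=T_n$, and $F=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The set $C$ need not be bounded. However, if $B$ is a closed ball centered at a point of $F$, then $C\cap B$ is convex and invariant under each $T_i$. It therefore contains the sequence (1) if $x_1\in B$, and the sequence (2) if $x_1,u\in B$.

In the first proof, the idea of applying the iteration to a point between $x_n$ and a fixed point comes from [7, 19] (see also [11]). Midpoints of approximate fixed points appear in the classical proof of demiclosedness [4, 12]. Almost nearest points of sets of approximate fixed points are used in Hilbert space, for another purpose, in [10].

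**Theorem 3.1.** *Let $X$ be uniformly convex, and suppose that it satisfies Opial's condition or has a Fréchet differentiable norm. Let $s_n\in[0,1-\epsilon]$ and $t_n\in[b,c]$, where $\epsilon>0$ and $0<b<c<1$. For every $x_1\in C$, the sequence (1) has a weak limit, and this limit lies in $F$.*

**Proof.** We may assume that $C$ is bounded. Write (1) as $x_{n+1}=S_nx_n$. Each $S_n$ is built from $T_n$ and the identity by compositions and convex combinations, so it is nonexpansive and fixes every point of $F$. Hence $\|x_n-f\|$ is nonincreasing, and so converges, for each $f\in F$.

Fix $f\in F$, and put $y_n=s_nT_nx_n+(1-s_n)x_n$ and $z_n=(1-t_n)f+t_nT_ny_n$. Then
$$\|z_n-f\|\le t_n\|x_n-f\|,\qquad\|z_n-x_{n+1}\|=(1-t_n)\|x_n-f\|.$$
Proposition 2.1, with endpoints $f$ and $x_{n+1}$, gives
$$z_n-(1-t_n)f-t_nx_{n+1}=t_n(1-t_n)(T_ny_n-x_n)\to0.$$
Therefore $x_{n+1}-x_n\to0$. Since $\|T_ny_n-T_nx_n\|\le s_n\|T_nx_n-x_n\|$, we also have $\epsilon\|T_nx_n-x_n\|\le\|T_ny_n-x_n\|\to0$. Each $T_i$ occurs among $T_n,\dots,T_{n+m-1}$, and $I-T_i$ is Lipschitz, so
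$$x_n-T_ix_n\to0\qquad(1\le i\le m). \tag{9}$$
By reflexivity, it remains to show that the weak subsequential limits of $\{x_n\}$ lie in $F$ and coincide. Let $x_{n_k}\rightharpoonup q$.

Suppose first that Opial's condition holds. By (9), $\limsup_k\|x_{n_k}-T_iq\|\le\limsup_k\|x_{n_k}-q\|$ for each $i$, so $q\in F$. A second weak subsequential limit $p\ne q$ would give both $\lim\|x_n-q\|<\lim\|x_n-p\|$ and the reverse inequality. This settles the first case.

Suppose now that the norm is Fréchet differentiable. We apply Proposition 2.2 twice.

*The point $q$ lies in $F$.* Let $\mathcal A$ be the set of sequences in $C$ which are approximate fixed point sequences of every $T_i$. This set is convex: for $\{a_k\},\{b_k\}\in\mathcal A$ and $t\in(0,1)$, apply Proposition 2.1 to the points $T_i((1-t)a_k+tb_k)$.

The sets $F_k=\{x\in C:\max_i\|x-T_ix\|\le1/k\}$ decrease and contain $F$, so $r=\lim_k\operatorname{dist}(q,F_k)$ exists, and
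$$\liminf_k\|a_k-q\|\ge r\quad\text{for all }\{a_k\}\in\mathcal A. \tag{10}$$
Choose $p_k\in F_k$ with $\|p_k-q\|\to r$. The midpoints of any two subsequences of $\{p_k\}$ form a member of $\mathcal A$. By (10) and (3), the difference of these subsequences tends to zero. Thus $\{p_k\}$ is Cauchy, and its limit $p$ satisfies $p\in F$ and $\|p-q\|=r$. By (9), $\{(1-t)p+tx_{n_k}\}\in\mathcal A$ for every $t\in(0,1)$. Now (10) and Proposition 2.2 give $q=p\in F$.

*There is no other weak subsequential limit.* Let $p$ now denote any such limit. We have just seen that $p\in F$. Choose $l_k>n_k$ with $x_{l_k}\rightharpoonup p$, fix $t\in(0,1)$, and put
$$w_k=(1-t)p+tx_{n_k},\qquad W_k=S_{l_k-1}\cdots S_{n_k}.$$
The nonexpansive mapping $W_k$ fixes $p$ and $q$ and sends $x_{n_k}$ to $x_{l_k}$. Hence
$$\|W_kw_k-p\|\le t\|x_{n_k}-p\|,\qquad\|W_kw_k-x_{l_k}\|\le(1-t)\|x_{n_k}-p\|.$$
As $\|x_n-p\|$ converges, Proposition 2.1 gives $W_kw_k-(1-t)p-tx_{l_k}\to0$. Thus $W_kw_k\rightharpoonup p$, and
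$$\|p-q\|\le\liminf_k\|W_kw_k-q\|\le\liminf_k\|w_k-q\|.$$
By Proposition 2.2, $p=q$. □

We turn to the process (2), and write $U_i=T_{i+m-1}\cdots T_{i+1}T_i$ for the cyclic products. The two recursive estimates in the proof are the usual ones (cf. [3, 8, 24, 25]). The statement in [1] also assumes that $\sum\alpha_n=\infty$, which is needed neither there nor here.

**Theorem 3.2.** *Let $X$ be uniformly smooth, and suppose that $\operatorname{Fix}(U_i)=F$ for $1\le i\le m$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

(i) *$\alpha_n\to0$ and $\beta_n\to0$;*

(ii) *$\sum\beta_n=\infty$;*

(iii) *$\sum|\alpha_{n+m}-\alpha_n|<\infty$ and $\sum|\beta_{n+m}-\beta_n|<\infty$.*

*Then there is exactly one sunny nonexpansive retraction $Q$ of $C$ onto $F$, and for all $u,x_1\in C$ the sequence (2) converges in norm to $Qu$.*

**Proof.** Assume first that $C$ has finite diameter $D$. Write (2) as $x_{n+1}=G_nx_n$. The mapping $G_n$ is $(1-\beta_n)$-Lipschitz, and for all $x\in C$,
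$$\|G_nx-T_nx\|\le D(\alpha_n+\beta_n),$$
$$\|G_{n+m}x-G_nx\|\le e_n:=D\big(|\alpha_{n+m}-\alpha_n|+|\beta_{n+m}-\beta_n|\big).$$
The second bound gives
$$\|x_{n+m+1}-x_{n+1}\|\le(1-\beta_n)\|x_{n+m}-x_n\|+e_n,$$
so $x_{n+m}-x_n\to0$ by Proposition 2.3. The first bound gives
$$\|x_{n+m}-U_nx_n\|\le\sum_{j=n}^{n+m-1}\|x_{j+1}-T_jx_j\|\to0.$$
Thus, for each $i$, $\{x_{i+km}\}_k$ is an approximate fixed point sequence of $U_i$.

Apply Proposition 2.6 to each of $U_1,\dots,U_m$. Taking constant sequences in (7), we see that all $m$ resulting points solve (5). By Proposition 2.4 they are the same point $q\in F$. Applying (7) to each residue class of indices, we conclude that
$$\limsup_n\langle u-q,J(x_n-q)\rangle\le0.$$
Since $\|\alpha_nx_n+(1-\alpha_n)T_nx_n-q\|\le\|x_n-q\|$, inequality (4) yields
$$\|x_{n+1}-q\|^2\le(1-\beta_n)\|x_n-q\|^2+2\beta_n\langle u-q,J(x_{n+1}-q)\rangle.$$
By Proposition 2.3, $x_n\to q$.

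For general $C$, apply the bounded case to $C\cap B$, where $B$ is any closed ball centered at a point of $F$ and containing $u$ and $x_1$. The limit $q$ of $\{x_n\}$ does not depend on $B$, and $B$ can be chosen to contain any given $f\in F$. Hence $q$ solves (5) for the whole of $F$. Since $u\in C$ was arbitrary, Proposition 2.4 shows that $Q$ exists, that it is unique, and that $q=Qu$. □
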